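# Accelerated proximal envelopes: how rarely can each part of a formula be recomputed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinate step is cheap because the intermediate quantities that do not involve the chosen coordinate can be kept in memory. We ask how often such a quantity must be recomputed during the minimization of a smooth convex function. If it depends on a set $U$ of variables with coordinate Lipschitz constants $L_i$, the answer is essentially $\big(\sum_{i\in U}L_iR^2/\varepsilon\big)^{1/2}$. One method, which knows nothing about the formula, attains this count for all sets $U$ simultaneously, up to a subpolynomial factor. For vector variables of large dimension we prove a matching lower bound for every weighted sum of these counts. For SoftMax functions with multilevel matrices, the method improves the bounds of both the fast gradient method and Catalyst coordinate descent by a factor of $n^{1/2-o(1)}$.

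**Keywords:** accelerated proximal method, Catalyst, coordinate descent, incremental evaluation, lower bounds, SoftMax.

## 1. Introduction

Accelerated proximal envelopes [3, 4] give an optimization method an accelerated rate while leaving its steps unchanged. Pasechnyuk, Anikin and Matyukhin [1] (see also [2]) used this to keep the steps of coordinate descent cheap. Their method, Catalyst CDM, changes one variable at almost every step, whereas accelerated coordinate descent (ACDM) [5, 6] moves all of them. For the SoftMax function they store the exponentials and their sum, and refresh only the quantities affected by a step.

This raises a question about an arbitrary formula: *how often does a stored quantity have to be refreshed?*

Let the quantity depend on the variables in a set $U$. Take all $L_i=1$, and count in units of $R/\sqrt\varepsilon$, where $R$ bounds the initial distance to a solution and $\varepsilon$ is the accuracy. The fast gradient method (FGM) refreshes the quantity $\sqrt n$ times, and Catalyst CDM about $|U|$ times. Merging $U$ into one block brings the count down to $\sqrt{|U|}$, but then each individual variable of $U$ is also refreshed $\sqrt{|U|}$ times. The sets that occur in a formula are nested and overlapping, so in general no choice of blocks suits them all.

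We show that all these counts can nevertheless be attained together.

- One method touches every set $U$ about $\big(\sum_{i\in U}L_iR^2/\varepsilon\big)^{1/2}$ times (Theorem 2.3). This gives a running time bound for any program that computes the objective (Corollary 2.3.1).
- No weighted sum of these counts can be improved by more than a subpolynomial factor, uniformly in the dimension of the variables (Theorem 2.4).
- Suppose there are only two prices, as in [1]: $T_{inn}$ for a coordinate step and $T_{out}$ for a full one. Then the optimal cost is of order $\big(T_{inn}T_{out}\sum_iL_iR^2/\varepsilon\big)^{1/2}$, with no extra factor (Theorem 2.5).

Earlier accelerated coordinate methods use a fixed partition [5, 6] or a fixed distribution of batches [8]. Their cheap implementations rely on special structure of the objective [7, 11]. Sliding [10] separates the oracle counts of the summands of an objective, whereas our objective need not be a sum. The method of [9] mixes full and partial gradients for strongly convex problems and allows a non-separable regularizer. With uniform sampling its bound has $nL$ in place of $\sum_iL_i$, where $L$ is the global smoothness constant, and this can be $n$ times larger.

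The closest construction known to us is the recursive preconditioning of Dereziński and Sidford [12]. They solve linear systems through a chain of smaller and more strongly regularized sketches. Our recursion has the same shape, but spectral approximation is not available for a general convex function. We replace it by a leave-one-out argument, an idea from learning theory [13] that was applied to proximal steps on sampled data in [14]. The lower bound combines a smoothed Nemirovski function [16], random rotations [17] and a direct sum as in [18], where the bound $\sum_i\sqrt{L_i}$ is proved for a class of span methods.

Section 2 contains the method, its analysis and the lower bound. Section 3 applies the results to the SoftMax function.

## 2. Theoretical guarantees

Consider the problem
$$\min_x f(x),\qquad x=(x^1,\dots,x^n),\quad x^i\in\mathbb R^d .$$
We call the $x^i$ variables; the setting of [1] is $d=1$. Norms are Euclidean. We assume that:

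1. $f$ is convex and differentiable;
2. $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$;
3. $\nabla_if$ is $L_i$-Lipschitz in $x^i$ when the other variables are fixed, where $L_i>0$.

For $U\subseteq[n]=\{1,\dots,n\}$ put
$$L(U)=\sum_{i\in U}L_i,\qquad Z=L([n]),\qquad \kappa(U)=\frac{L(U)R^2}{\varepsilon},\qquad \kappa=\kappa([n]).$$
We use repeatedly that the gradient of a convex function is Lipschitz with constant equal to the sum of its coordinate constants [20]. This follows by writing $x+h$ as the convex combination, with weights $L_i/Z$, of the points obtained by adding $Zh^i/L_i$ to $x^i$ alone.

A method holds a current point, initially $x_0$. An **access** to a set $S\subseteq[n]$ overwrites the variables in $S$ with values of the method's choice, and then returns $\nabla_if$ at the current point for $i\in S$. Let $N(U)$ be the number of accesses whose set meets $U$. A quantity that depends only on the variables in $U$ changes at most $N(U)$ times.

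We first state the envelope in the form we need. Call a randomized procedure $\mathcal M$ **$\lambda$-admissible** for $F$ if, given any $y$, it returns a pair $(v,g)$ with finite second moments such that
$$\mathbb E\Big[F(v)+\langle g,u-y\rangle+\frac\lambda2\|g\|^2\Big]\le F(u)\qquad\text{for all }u.\tag{1}$$

> **Algorithm 1. Accelerated envelope.** Set $A_0=0$ and $v_0=x_0$. For $k=0,\dots,J-1$:
>
> 1. Find $a>0$ with $a^2=\lambda(A_k+a)$, and set $A_{k+1}=A_k+a$.
> 2. Set $y=(A_kv_k+ax_k)/A_{k+1}$ and $(v_{k+1},g)=\mathcal M(y)$.
> 3. Set $x_{k+1}=x_k-ag$.
>
> Return $v_J$.

The following estimate is standard; compare [3, 15].

**Proposition 2.1.** *If $\mathcal M$ is $\lambda$-admissible, then $\mathbb EF(v_J)-F(u)\le 2\|x_0-u\|^2/(\lambda J^2)$ for all $u$.*

*Proof.* Condition on the past. Add (1) at $v_k$ with weight $A_k$ to (1) at $u$ with weight $a$. Since $A_k(v_k-y)+a(u-y)=a(u-x_k)$, we get
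$$\mathbb E\Big[A_{k+1}F(v_{k+1})+a\langle g,u-x_k\rangle+\frac{a^2}2\|g\|^2\Big]\le A_kF(v_k)+aF(u).$$
Thus $A_k(F(v_k)-F(u))+\frac12\|x_k-u\|^2$ does not increase in expectation. Finally, $\sqrt{A_{k+1}}-\sqrt{A_k}\ge\sqrt\lambda/2$, so $A_J\ge\lambda J^2/4$. ∎

In [1] the auxiliary problem involves all variables. We pose it on a random subset of them.

Let $F$ be a convex differentiable function of the variables in a nonempty set $I$. Let its coordinate constants $\ell_i>0$ satisfy
$$\sum_{i\in I}\max\{2,\ell_i\}\le\Lambda.\tag{2}$$
Fix $r\ge2$ and a point $y$. Put $w_i=\min\{r,\ell_i\}$ and $\|h\|_w^2=\sum_iw_i\|h^i\|^2$. Include each $i\in I$ in a set $S$ independently with probability $w_i/r$, and define
$$h_S=\operatorname*{arg\,min}_{h\text{ supported on }S}\Big\{F(y+h)+\frac12\|h\|_w^2\Big\},\qquad g_S=\nabla F(y+h_S).\tag{3}$$
Here $g_S$ is the gradient in all variables of $I$. The next statement shows that, on average, the solution of (3) also controls the components that were left out.

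**Proposition 2.2.** $\ \mathbb E\|g_S\|^2\le4r\,\mathbb E\|h_S\|_w^2$.

*Proof.* Optimality gives $g_S^i=-w_ih_S^i$ for $i\in S$. The law of $S$ conditioned on $i\in S$ is the law of $S\cup\{i\}$. Hence
$$\mathbb E\|h_S\|_w^2=\sum_{i\in I}\frac{\Pr(i\in S)}{w_i}\,\mathbb E\|g^i_{S\cup\{i\}}\|^2=\frac1r\sum_{i\in I}\mathbb E\|g^i_{S\cup\{i\}}\|^2 .$$
It suffices to show that $\|g_S^i\|\le2\|g^i_{S\cup\{i\}}\|$ when $i\notin S$. In that case $w_i<r$, so $w_i=\ell_i$.

For a displacement $u$ of the $i$th variable, let
$$\psi(u)=\min_{h\text{ supported on }S}\Big\{F(y+h+u)+\frac12\|h\|_w^2\Big\},$$
with minimizer $h(u)$. The function $\psi$ is convex. Using $h(u)$ as a candidate at $u'$ gives
$$\psi(u')\le\psi(u)+\langle\nabla_iF(y+h(u)+u),u'-u\rangle+\frac{\ell_i}2\|u'-u\|^2 .$$
So $\psi$ is differentiable, $\nabla\psi(u)=\nabla_iF(y+h(u)+u)$, and this gradient is $\ell_i$-Lipschitz.

Put $u_*=h^i_{S\cup\{i\}}$. Then $\nabla\psi(0)=g_S^i$ and $\nabla\psi(u_*)=g^i_{S\cup\{i\}}=-\ell_iu_*$. Therefore
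$$\|g_S^i\|\le\|g^i_{S\cup\{i\}}\|+\ell_i\|u_*\|=2\|g^i_{S\cup\{i\}}\|.\qquad∎$$

As in [1], it is enough to solve the auxiliary problem to a fixed relative accuracy in the argument.

**Corollary 2.2.1.** *Let $\eta=1/(4\Lambda)$. Let $h$ be a random vector supported on $S$ with*
$$\mathbb E\big[\|h-h_S\|_w^2\mid S\big]\le\eta^2\|h_S\|_w^2.\tag{4}$$
*Then $v=y+h$ and $g=\nabla F(v)$ satisfy (1) with $\lambda=1/(5r)$.*

*Proof.* Put $e=h-h_S$ and $\Delta=\mathbb E\|h_S\|_w^2$. By (2), $\sum_{i\in S}\ell_i/w_i\le\Lambda$. So the restriction of $F$ to the variables in $S$ is $\Lambda$-smooth in $\|\cdot\|_w$, that is,
$$\langle g-g_S,h'\rangle\le\Lambda\|e\|_w\|h'\|_w\qquad\text{for all $h'$ supported on }S.$$
Also $F$ is $\Lambda$-smooth in the Euclidean norm, so cocoercivity gives
$$\|g-g_S\|^2\le\Lambda\langle g-g_S,e\rangle\le\Lambda^2\|e\|_w^2 .$$
With Proposition 2.2 and (4), this yields $\mathbb E\|g\|^2\le(2\sqrt r+\frac14)^2\Delta\le5r\Delta$.

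The optimality condition for $h_S$ gives
$$\langle g,h\rangle\le-\|h_S\|_w^2+\|h_S\|_w\|e\|_w+\Lambda\|e\|_w\big(\|h_S\|_w+\|e\|_w\big).$$
Since $\eta\le1/8$, it follows that $\mathbb E\langle g,h\rangle\le-\big(1-\eta-\frac14(1+\eta)\big)\Delta\le-\Delta/2$. Hence $\mathbb E\big[\langle g,h\rangle+\frac\lambda2\|g\|^2\big]\le0$. Convexity gives $F(v)+\langle g,u-y\rangle\le F(u)+\langle g,h\rangle$, and (1) follows. ∎

In the variables $z^i=\sqrt{w_i}\,h^i$, $i\in S$, the objective of (3) is a $1$-strongly convex function $\Phi$. Its coordinate constants $\ell_i'=1+\ell_i/w_i$ satisfy
$$2\le\ell_i'\le\max\{2,\ell_i\},\qquad \Pr(i\in S)\,\ell_i'=\frac{w_i+\ell_i}r\le\frac2r\,\ell_i.\tag{5}$$
In particular $\Phi$ again satisfies (2), so the construction can be applied to it.

Fix an integer $M\ge\max\{n,3\}$ and put
$$\Lambda=3M^2,\qquad K=\Big\lceil\sqrt{\ln\Lambda/\ln\ln\Lambda}\,\Big\rceil,\qquad r=2\Lambda^{1/K},\qquad p=\lceil\log_2(4\Lambda)\rceil,$$
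$$H=\max\{Z/M^2,\ \varepsilon/R^2\},\qquad \rho=\sqrt{HR^2/\varepsilon}=\max\{1,\sqrt\kappa/M\}.$$

> **Algorithm 2. Envelopes on nested random subsets.** Every envelope uses $\lambda=1/(5r)$.
>
> **Step$_k$**, for a function $F$ of the variables in $I$ and a point $y$:
>
> 1. Access $I$ to write $y$. Draw $S$ and form $\Phi$.
> 2. Compute $z=\mathrm{Solve}_k(\Phi)$, and let $h$ be the corresponding displacement.
> 3. Access $I$ to write $v=y+h$. Return $v$ and $g=\nabla F(v)$.
>
> **Solve$_k$**, for a function $\Phi$ of the variables in $S$, starting from $z=0$:
>
> - If $S=\varnothing$, return at once.
> - If $k<K$, run Algorithm 1 on $\Phi$ with Step$_{k+1}$ and $J=\lceil9\sqrt r\rceil$. Do this $p$ times, each time starting from the previous output.
> - If $k=K$, make $\lceil p\,\ell'(S)\rceil$ gradient steps of size $1/\ell'(S)$, where $\ell'(S)=\sum_{i\in S}\ell_i'$.
>
> **Main call.** Run Algorithm 1 on $f/H$, with $\ell_i=L_i/H$ and Step$_1$, for $J_0=\lceil\rho\sqrt{10r}\rceil$ iterations.

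Each function in the recursion is obtained from $f/H$ by freezing some variables, shifting and scaling the others, and adding a separable quadratic. The frozen values are already in place, because a call writes only to its own set. So a gradient of such a function takes one access to its set and $\mathcal O(d)$ further operations per variable in that set.

**Theorem 2.3.** *The output $v$ of Algorithm 2 satisfies $\mathbb Ef(v)-f(x_*)\le\varepsilon$. For every $U\subseteq[n]$,*
$$\mathbb E\,N(U)\le\Gamma\Big(1+\sqrt{\kappa(U)}+\frac{\sqrt\kappa}M\Big),\tag{6}$$
*where*
$$\Gamma=4\Lambda^{1/(2K)}(15p)^{K+1}=\exp\mathcal O\big(\sqrt{\ln M\ln\ln M}\big)=M^{o(1)} .$$

If $\max_iL_i/\min_iL_i$ is polynomial in $n$, we may take $M$ polynomial in $n$ with $M^2\ge Z/\min_iL_i$. Then (6) reads $\mathbb EN(U)\le n^{o(1)}\big(1+\sqrt{\kappa(U)}\big)$.

*Proof.* **Accuracy.** We show by downward induction on $k$ that Solve$_k$ achieves (4). For $k=K$, each gradient step multiplies the distance to the minimizer by at most $1-1/\ell'(S)$. The total factor is at most $e^{-p}\le\eta$.

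For $k<K$, Step$_{k+1}$ is admissible by the induction hypothesis and Corollary 2.2.1. By Proposition 2.1 and strong convexity, one run multiplies the expected squared distance by at most $20r/J^2\le1/4$. After $p$ runs the factor is at most $4^{-p}\le\eta^2$.

Thus Step$_1$ is admissible, and the final error is at most $10rHR^2/J_0^2\le\varepsilon$.

**Counting.** Put $B=p\lceil9\sqrt r\rceil$. Then $9p\sqrt r\le B\le10p\sqrt r$ and $J_0\le5\rho\sqrt r\le\rho B$. Complete the recursion tree by giving each empty call of depth less than $K$ its $B$ children, all empty. The tree now has a fixed shape, with $J_0B^{k-1}\le\rho B^k$ calls of Solve$_k$.

Fix one of these calls. Let $X_i$ be the constant of variable $i$ in it, with $X_i=0$ if $i$ is absent. Each $X_i$ is determined by the draws concerning $i$ along the path from the root, so the $X_i$ are independent. By (5), a nonzero $X_i$ is at least $2$, and $\mathbb EX_i\le(2/r)^kL_i/H$.

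Write $X(U)=\sum_{i\in U}X_i$ and $\mu_k=(2/r)^kL(U)/H$. The set of the call meets $U$ with probability
$$\Pr(X(U)>0)\le\min\{1,\mu_k\}\le\sqrt{\mu_k}.$$

If $k<K$, the call makes at most $2B$ accesses outside its recursive calls of Solve. On average at most $2B\sqrt{\mu_k}$ of them meet $U$.

If $k=K$, the call makes at most $2pX([n])$ accesses. Here $(2/r)^K=1/\Lambda$, so $\mathbb EX([n])\le1$ and $\mu_K\le1$. By independence,
$$\mathbb E\big[X([n])\mathbf 1_{X(U)>0}\big]=\mathbb EX(U)+\Pr(X(U)>0)\,\mathbb EX([n]\setminus U)\le2\sqrt{\mu_K}.$$
So the bound $2B\sqrt{\mu_k}$ holds at this depth too.

The main call adds $2J_0$ accesses. Since $B\sqrt{2/r}\le15p$,
$$\mathbb EN(U)\le2J_0+2B\sqrt{\kappa(U)}\sum_{k=1}^K\big(B\sqrt{2/r}\big)^k\le10\rho\sqrt r+40p\sqrt r\,(15p)^K\sqrt{\kappa(U)} .$$
This implies (6). ∎

We now pass to algorithmic complexity. Let $d=1$, and let $f$ be computed by a straight-line program with $M$ nodes, including the $n$ inputs, all of which feed the output. Each other node applies a differentiable operation to at most two earlier nodes, and its value and partial derivatives cost $\mathcal O(1)$. Let $U_\nu$ be the set of inputs that feed node $\nu$.

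**Corollary 2.3.1.** *A point with expected error at most $\varepsilon$ can be found in expected time*
$$M^{o(1)}\sum_\nu\Big(1+\sqrt{L(U_\nu)R^2/\varepsilon}\Big).$$

*Proof.* Store the values of all nodes. An access to $S$ concerns only the nodes reachable from $S$, namely those with $U_\nu\cap S\ne\varnothing$. In-degrees are at most two, so a depth-first search lists these nodes in topological order in time proportional to their number.

Recompute them in that order. Then apply reverse differentiation [19] to the same nodes. This gives $\nabla_if$ for all $i\in S$, because every path from $S$ to the output stays among them.

The total time is $\mathcal O(M+\sum_\nu N(U_\nu))$. Now apply (6). The terms $\sqrt\kappa/M$ add up to $\sqrt\kappa$, which is the term of the output node. ∎

Sometimes the cost of an access depends only on its size. Call $c(k)$ a *regular cost* if $c(k)$ is nondecreasing and $c(k)/k$ is nonincreasing.

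**Corollary 2.3.2.** *If an access to $k$ variables has regular cost $c(k)$, then Algorithm 2 with $M=\max\{n,3\}$ has expected cost at most*
$$n^{o(1)}\max_{1\le k\le n}c(k)\big(1+\sqrt{\kappa/k}\big).$$

*Proof.* Independently of the run, include each variable in $U$ with probability $1/k$. This set meets any given set of size at least $k$ with probability at least $1/2$, and $\mathbb E\sqrt{\kappa(U)}\le\sqrt{\kappa/k}$.

By (6), the expected number of accesses with size in $[k,2k)$ is therefore at most $2\Gamma(1+2\sqrt{\kappa/k})$. Each costs at most $2c(k)$. Sum over $k=1,2,4,\dots$ ∎

The next theorem shows that the counts in (6) cannot be traded against one another.

**Theorem 2.4.** *For any $L_1,\dots,L_n,R,\varepsilon$ and any weights $c_U\ge0$, there is a dimension $d$ with the following property. Every randomized method that has expected error at most $\varepsilon$ under conditions 1–3 satisfies, on some function of this class,*
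$$\mathbb E\sum_Uc_UN(U)\ge\frac13\sum_Uc_U\Big\lfloor\frac{\sqrt{\kappa(U)}}8\Big\rfloor .$$

*Proof.* **One chain.** Let $e_1,\dots,e_m$ be uniformly random orthonormal vectors in $\mathbb R^D$. For $1\le t\le m$ put
$$\phi_t(z)=\max\Big\{-8m,\ \ 2\|z\|-24m^{3/2},\ \ \max_{j\le t}\big(\langle e_j,z\rangle-4j\big)\Big\},$$
$$\psi_t(z)=\min_{z'}\Big\{\phi_t(z')+\frac12\|z'-z\|^2\Big\}.$$
The function $\psi_t$ is convex and $1$-smooth. The minimizing $z'$ lies within distance $2$ of $z$, because $\phi_t$ is $2$-Lipschitz. The minimum of $\psi_m$ is $-8m$. It is attained at $z_*=-8m\sum_je_j$, and $\|z_*\|^2=64m^3$.

Call $z$ *$t$-blind* if either $\|z\|>26m^{3/2}$, or $|\langle e_j,z\rangle|\le1/4$ for all $j\ge t$. Then the terms with $j>t$ are inactive at every $z'$ within distance $2$ of $z$:

- in the first case, $2\|z'\|-24m^{3/2}>\|z'\|$;
- in the second, $\langle e_j-e_t,z'\rangle\le\frac12+2\sqrt2<4$.

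Hence $\nabla\psi_m(z)=\nabla\psi_t(z)$. Moreover, $\psi_m(z)\ge0$ in the first case, and $\psi_m(z)\ge\langle e_m,z\rangle-4m-\frac12\ge-5m$ in the second. So a $t$-blind point has error at least $3m$.

Let $z_1,z_2,\dots$ be the queries of any adaptive procedure to $\nabla\psi_m$, with its output counted as a last query. We claim that for large $D$, with probability at least $3/4$, every $z_t$ with $t\le m$ is $t$-blind.

To see this, answer the $t$th query by $\nabla\psi_t$ instead. The two runs have the same queries up to and including the first one that is not blind. In the modified run, $z_t$ depends only on $e_1,\dots,e_{t-1}$ and on independent randomness. Given these, and if $\|z_t\|\le26m^{3/2}$,
$$\mathbb E\langle e_j,z_t\rangle^2\le\frac{676\,m^3}{D-m}\qquad\text{for }j\ge t.$$
Chebyshev's inequality and a union bound over $j$ and $t$ prove the claim.

**Many chains.** Take $x_0=0$. Put $m_U=\lfloor\sqrt{\kappa(U)}/8\rfloor$ and keep only the sets with $c_Um_U>0$; if there are none, there is nothing to prove. Let $W=\sum_Uc_Um_U$ and $\theta_U=\varepsilon c_U/W$.

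Give each variable a separate part $x^{i,U}\in\mathbb R^D$ for each such $U$. With independent chains $\psi^U$ of lengths $m_U$, define
$$f(x)=\sum_U\theta_U\,\psi^U\Big(\theta_U^{-1/2}\sum_{i\in U}\sqrt{L_i}\,x^{i,U}\Big).$$
Different summands use different parts of $x^i$, so condition 3 holds. A minimizer is given by $x^{i,U}=\sqrt{\theta_UL_i}\,z_*^U/L(U)$ for $i\in U$, with the other parts zero. Its squared norm is
$$\sum_U\frac{64m_U^3\theta_U}{L(U)}\le\frac{R^2}\varepsilon\sum_Um_U\theta_U=R^2 .$$

An access disjoint from $U$ reveals nothing about $\psi^U$. Any other access can be simulated with one query to $\nabla\psi^U$. Apply the claim to $\psi^U$, treating the other chains as randomness of the procedure. The summand for $U$ then has error at least $3m_U\theta_U$ with probability at least $\frac34-\Pr(N(U)\ge m_U)$. By Markov's inequality,
$$\varepsilon\ge\sum_U3m_U\theta_U\Big(\frac34-\frac{\mathbb EN(U)}{m_U}\Big)=\frac{9\varepsilon}4-\frac{3\varepsilon}W\,\mathbb E\sum_Uc_UN(U).$$
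So $\mathbb E\sum_Uc_UN(U)\ge5W/12$ on average over $f$, and hence for some $f$. ∎

For equal $L_i$ this also matches Corollary 2.3.2. Take $k$ disjoint sets of size $\lfloor n/k\rfloor$, each with weight $c(k)/k$. An access to $j$ variables is charged at most $c(k)\min\{j,k\}/k\le c(j)$. Every method therefore has worst-case expected cost at least
$$\frac13\max_{1\le k\le n}c(k)\Big\lfloor\sqrt{\frac\kappa{128k}}\Big\rfloor.\tag{7}$$

When there are only two prices, the factor $\Gamma$ can be removed. In the spirit of linear coupling [15], coordinate steps will supply $v$ in (1), and one full gradient will supply $g$.

**Theorem 2.5.** *Let an access to one variable cost $T_{inn}$, and let a full access cost $T_{out}$, where $1\le T_{out}/T_{inn}\le n$. Expected error $\varepsilon$ can be reached at expected cost*
$$\mathcal O\big(T_{out}+\sqrt{T_{inn}T_{out}\,\kappa}\big).$$
*For equal $L_i$, large $d$ and $\kappa\ge128\,T_{out}/T_{inn}$, this is optimal up to an absolute constant.*

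*Proof.* Put $q=\lceil T_{out}/T_{inn}\rceil$. Given $y$, keep a list of $k$ pairs $(i_a,h_a)$, initially empty. Here $h_a$ is a displacement of variable $i_a$, and indices may repeat. Let
$$x=y+\sum_ah_a,\qquad \Phi=f(x)+\frac12\sum_aL_{i_a}\|h_a\|^2,$$
and let $\nabla_a\Phi$ denote the gradient in $h_a$. Repeat the following until $k=q$:

1. With probability $1/5$, append a pair $(i,0)$, where $i$ is drawn with probability $L_i/Z$, and select it. Otherwise select a uniformly random existing pair, if there is one.
2. For the selected pair, set $h_a\leftarrow h_a-\nabla_a\Phi/(2L_{i_a})$.

Let $g_k$ be the gradient of $f$ at the moment the $k$th pair is appended. Return the final point $v$ and $g=\frac{2\tau}{q+1}g_\tau$, where $\tau$ is uniform on $\{1,\dots,q\}$ and is drawn in advance. This takes two full accesses, one to write $y$ and one to read $g_\tau$. It also takes at most $10q$ single accesses on average.

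We check (1). An update decreases $\Phi$ by at least $\|\nabla_a\Phi\|^2/(4L_{i_a})$. Put $\sigma=\sum_a\|\nabla_a\Phi\|^2/L_{i_a}$. By convexity,
$$\Phi-f(u)\le\langle\nabla f(x),y-u\rangle+\sum_a\Big(\langle\nabla_a\Phi,h_a\rangle-\frac{L_{i_a}}2\|h_a\|^2\Big)\le\langle\nabla f(x),y-u\rangle+\frac\sigma2 .$$
In one repetition, the conditional expected increment of $k(k+1)(\Phi-f(u))$ is at most
$$\frac15\Big[2(k+1)(\Phi-f(u))-\frac{(k+1)^2\|\nabla f(x)\|^2}{4Z}\Big]-\frac45\cdot\frac{(k+1)\sigma}4 .$$
After substituting the previous inequality, the terms with $\sigma$ cancel.

The iterates are bounded, because $\Phi$ decreases and $f$ is bounded below. The number of repetitions has mean $5q$. So we may sum the increments up to the stopping time. Since $1/5$ is the probability of appending, and $f(v)\le\Phi$, we obtain
$$q(q+1)\big(\mathbb Ef(v)-f(u)\big)\le\sum_{k=1}^q\mathbb E\Big[2k\langle g_k,y-u\rangle-\frac{k^2\|g_k\|^2}{4Z}\Big].$$
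This is (1) with $\lambda=(q+1)/(8Z)$. By Proposition 2.1, $\lceil4\sqrt{\kappa/q}\rceil$ outer iterations suffice, each of expected cost $\mathcal O(T_{out})$.

Optimality follows from (7) with $c(k)=\min\{kT_{inn},T_{out}\}$ and $k=\lfloor T_{out}/T_{inn}\rfloor$. ∎

Table 1 compares the guarantees that follow from conditions 1–3. At $|U|=\sqrt n$, every earlier entry is at least of order $\sqrt n$, while (6) gives $n^{1/4+o(1)}$.

| Method | Order of $N(U)$ for a set of size $u$ | Source |
|---|---|---|
| FGM | $\sqrt n$ | classical |
| ACDM | $n$ (or $u$, counting reads only) | [5, 6] |
| ACDM, random batches of size $k$ | $\min\{u\sqrt k,\ n/\sqrt k\}$, counting reads only | [8] |
| Catalyst CDM | $u$, up to logarithms | [1] |
| Algorithm 2 | $n^{o(1)}\sqrt u$ | Theorem 2.3 |
| Lower bound, large $d$ | $\sqrt u$ | Theorem 2.4 |

*Table 1. All $L_i=1$. Counts are in units of $R/\sqrt\varepsilon\ge8$.*

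## 3. Application to the SoftMax function

Consider the objective studied in [1],
$$f(x)=\gamma\ln\sum_{j=1}^m\exp\big([Ax]_j/\gamma\big)-\langle b,x\rangle,\qquad |A_{ji}|\le1 .$$
Its $i$th second partial derivative is $1/\gamma$ times the variance of the $i$th column of $A$ under the SoftMax weights. So we may take $L_i=1/\gamma$. Running times below are operation counts in units of $R/\sqrt{\gamma\varepsilon}$, which we assume is at least $1$.

**Sparse matrices.** Suppose that each column has at most $s$ nonzero entries and that no row is zero. The caching scheme of [1] gives $T_{inn}=\mathcal O(s)$ and $T_{out}=\mathcal O(sn)$. Theorem 2.5 then gives expected time $\mathcal O(sn)$. The factor $\log(L/H)$ in the inner iteration counts of [1, 2] disappears, and no stopping test is needed.

**Multilevel matrices.** Let the matrix of level $0$ be $(1)$. A matrix of level $j$ has size $2^j\times4^j$ and the form
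$$\big[\,P_1A^{(1)}\ \ P_2A^{(2)}\ \ P_3A^{(3)}\ \ P_4A^{(4)}\,\big].$$
Here the $A^{(t)}$ have level $j-1$. Each row of each $P_t$ has at most two nonzero entries, with absolute sum at most $1$, as in interpolation to a finer grid. With $n$ columns, such a matrix has $\sqrt n$ rows and entries in $[-1,1]$, and it may be fully dense.

The program that follows this recursion has $\mathcal O(n)$ nodes. Their contributions to $\sum_\nu\sqrt{|U_\nu|}$ are as follows.

1. Level $j$ has $n/4^j$ groups of $\mathcal O(2^j)$ nodes, each depending on at most $4^j$ variables. It contributes $\mathcal O(n)$.
2. The exponentials, their sum and the logarithm take $\mathcal O(\sqrt n)$ nodes and contribute $\mathcal O(n)$.
3. The term $\langle b,x\rangle$, summed along a balanced tree, contributes $\mathcal O(n)$.

Corollary 2.3.1 therefore gives time $n^{1+o(1)}$.

For comparison, FGM makes $\sqrt n$ steps of cost $n$, and Catalyst CDM makes about $n$ steps of cost $\sqrt n$. Using subtrees of $k$ variables as blocks gives $n/\sqrt k$ steps of cost $k+\sqrt n$, which is at best $n^{5/4}$ in total.

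**Arbitrary dense matrices with many vectors $b$.** Let $A$ be any $n\times n$ matrix with entries in $[-1,1]$, and suppose the problem must be solved for $n$ different vectors $b$. The sets accessed by Algorithm 2 do not depend on the gradients, so all $n$ runs can share them.

A joint access to $k$ variables needs $\mathcal O(n^2)$ scalar operations and two matrix products, of shapes $(n\times k)(k\times n)$ and $(k\times n)(n\times n)$. Each product splits into $\mathcal O(n^2/k^2)$ products of $k\times k$ matrices. The matrix multiplication exponent satisfies $\omega<5/2$ [21], so $c(k)=\mathcal O(n^2\sqrt k)$.

Corollary 2.3.2 gives total time $n^{5/2+o(1)}$, or $n^{3/2+o(1)}$ per problem. This is the bound FGM would have if $\omega$ were $2$. Even with the recently announced $\omega\le9/4$ [22], the bound for FGM is $n^{11/4+o(1)}$.

| Problem | FGM | Catalyst CDM, up to logarithms | This work |
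|---|---|---|---|
| $s$-sparse columns | $sn^{3/2}$ | $sn$ | $sn$, no logarithms |
| Multilevel matrix | $n^{3/2}$ | $n^{3/2}$ ($n^{5/4}$ with blocks) | $n^{1+o(1)}$ |
| Dense matrix, $n$ vectors $b$ | $n^{\omega+1/2+o(1)}$ | $n^3$ | $n^{5/2+o(1)}$ |

*Table 2. Running time bounds in units of $R/\sqrt{\gamma\varepsilon}$.*

The table compares first-order methods that use the same smoothness constants. Methods that exploit further properties of the exponential, such as [11, 23], have bounds in other parameters, and we do not claim to dominate them.

## 4. Conclusion

The stored quantities of a formula need not compete for a favorable update schedule. One method refreshes each of them at nearly the rate that would be optimal if it were the only one that mattered. That rate is governed by the square root of the total smoothness of the variables on which the quantity depends. The proof rests on the fact that a proximal step on a random subset of variables satisfies, on average, the condition required by the accelerated envelope.

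There are two limitations. First, the factor $\Gamma$ is large, so Algorithm 2 is an asymptotic result, and we report no experiments; the method of Theorem 2.5 has small explicit constants. Second, Theorem 2.4 concerns the access model with vector variables of large dimension. It does not exclude further gains for scalar variables or for particular explicit formulas.

## References

1. D. Pasechnyuk, A. Anikin, V. Matyukhin. Accelerated proximal envelopes: application to the coordinate descent method. arXiv:2101.04706.
2. D. Pasechnyuk, V. Matyukhin. On the computational efficiency of Catalyst accelerated coordinate descent. arXiv:2103.06688.
3. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.
4. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
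5. Yu. Nesterov, S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.* 27, 2017.
6. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
7. Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. arXiv:1305.1922.
8. F. Hanzely, P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. arXiv:1809.09354.
9. F. Hanzely, D. Kovalev, P. Richtárik. Variance reduced coordinate descent with acceleration: new method with a surprising application to finite-sum problems. arXiv:2002.04670.
10. G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905.
11. I. Podlipnova, M. Mashtaler, A. Agafonov, Yu. Dorn, A. Gasnikov. Smooth or separable? Sparse block acceleration for entropy-regularized linear programs. arXiv:2609.32558.
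12. M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
13. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR* 2, 2002.
14. J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.
15. Z. Allen-Zhu, L. Orecchia. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.
16. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. arXiv:1307.5001.
17. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
18. R. Hannah, F. Feng, W. Yin. A2BCD: an asynchronous accelerated block coordinate descent algorithm with optimal complexity. arXiv:1803.05578.
19. W. Baur, V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
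20. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.
21. D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9, 1990.
22. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
23. A. Sidford, K. Tian. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. arXiv:1808.01278.
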